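\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A correlation inequality for random points in a hypercube:\\ a proof in dimensions one and two, and large-sample\\ counter-examples in every higher dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take $n\geq3$ independent uniform points $X_1,\ldots,X_n$ in $[0,1]^k$, ordered coordinatewise. Let $W$ be the region dominated by none of $X_3,\ldots,X_n$, and let $S$ be the region that dominates all of them. The main theorem of Jacobovic and Zuk (arXiv:2209.00346) asserts that
\[
P(X_2\in W\mid X_1\in W)\leq P(X_2\in W\mid X_1\in S)
\]
for all $k$ and $n$. We show by a short argument that the assertion is false, so it has no proof at full strength. For every $k\geq3$ the inequality fails for all sufficiently large $n$, and for $k=3$ it fails whenever $n\geq10^6$. We give elementary proofs of three true versions. The inequality holds as stated for $k\leq2$. It holds for every $k$ when $X_1$ is replaced by a fixed interior point of the hypercube. It also holds for every $k$ after $2\cdot4^k/n$ is added to its right-hand side, which suffices for the original application to the asymptotic independence of maxima.
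\end{abstract}

\section{Introduction}
Write $[k]\equiv\{1,\ldots,k\}$, and for $x,y\in\mathbb{R}^k$ write $x\prec y$ when $x_j\leq y_j$ for all $j\in[k]$. Given independent uniform points $X_1,\ldots,X_n$ in $[0,1]^k$, with $n\geq3$, put
\[
W\equiv\{x: x\not\prec X_i \text{ for all } 3\leq i\leq n\},\qquad
S\equiv\{x: X_i\prec x \text{ for all } 3\leq i\leq n\},
\]
and
\[
L_n\equiv P(X_2\in W\mid X_1\in W),\qquad R_n\equiv P(X_2\in W\mid X_1\in S).
\]
Jacobovic and Zuk \cite[Theorem 2]{JZ} state that, for all $k\geq1$ and $n\geq3$,
\begin{equation}\label{eq:main}
L_n\leq R_n .
\end{equation}

A simpler proof of this statement cannot be given, because \emph{the statement is false}. Our main result is that \eqref{eq:main} holds for all $n\geq3$ if and only if $k\leq2$. The reason for the failure is brief. Conditioning on $X_1\in S$ raises the probability of $X_2\in W$ by at most $k/n$. For $k\geq3$, conditioning on $X_1\in W$ raises it by a sum of nonnegative terms, of which $2k$ are each at least $(4/5-o(1))/n$.

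The argument in \cite{JZ} does establish an inequality for fixed values of $X_1$ and $X_2$, which we prove here in a few lines. The error lies in integrating that inequality (Remark \ref{rem:gap}). The purpose of \eqref{eq:main} in \cite{JZ} is to show that two of the events
\[
E_{i,n}\equiv\{X_i\not\prec X_l\text{ for all } l\in[n]\setminus\{i\}\},
\]
each saying that a given point is a maximum of the sample, are asymptotically independent. That conclusion is correct, and we recover it from a weakened form of \eqref{eq:main}.

Section \ref{sec:inequality} contains the main result, the version for fixed points, and the consequence for a conjecture of \cite{JZ}. Section \ref{sec:related} contains the weakened inequality, its application, and the explicit counter-example.

\subsection{Related literature}
The closest work is \cite{JZ}, which relates \eqref{eq:main} to inequalities for random linear orders such as Shepp's XYZ inequality \cite{Shepp}. The formula in Lemma \ref{lem:R} and the inequality in Theorem \ref{thm:fixed} are due to \cite{JZ}. We replace an inclusion--exclusion computation by a rescaling in the first, and a polynomial inequality proved by induction by an averaging argument in the second. We know of no earlier correction of \eqref{eq:main}, and of no other proposed proof.

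A second line of work concerns the number of maxima. Its mean goes back to Barndorff-Nielsen and Sobel \cite{BS}. Its second moment was expressed through nested harmonic sums by Ivanin (see \cite{BCHL,CM}), and Lemma \ref{lem:sums} rederives the parts of these known formulas that we need. Bai, Chao, Hwang and Liang \cite{BCHL} found the asymptotic variance, and Costermans and Hoang Ngoc Minh \cite{CM} expressed its leading constant through multiple zeta values. By Eq.~\eqref{eq:en} below, \eqref{eq:main} amounts to an upper bound on this variance, so it can also be tested against those results. Our proofs do not rely on them. The device behind Lemma \ref{lem:split}, which splits pairs of points according to their order in each coordinate and then rescales, is standard in this literature; see \cite{BDHT} and the proof of \cite[Theorem 1]{HT}.

\section{The correlation inequality}\label{sec:inequality}
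Throughout, $m\equiv n-2$, $p_n\equiv P(E_{1,n})$, and $p\equiv p_{n-1}=P(X_2\in W)$. Limits are taken with $k$ fixed.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item If $k\geq3$, then
\[
\liminf_{n\to\infty}\, n(L_n-R_n)\geq\frac{3k}{5}.
\]
In particular, \eqref{eq:main} is false for all sufficiently large $n$.
\item For every $n\geq3$, we have $L_n=R_n$ if $k=1$, and $L_n<R_n$ if $k=2$.
\end{enumerate}
\end{theorem}

The first two lemmas evaluate the two sides of \eqref{eq:main}.

\begin{lemma}\label{lem:R}
For all $k\geq1$ and $n\geq3$,
\[
R_n=1-\Big(1-\frac1n\Big)^k(1-p),\qquad\text{and hence}\qquad 0\leq R_n-p\leq\frac kn .
\]
\end{lemma}

\begin{proof}
Given $X_1\in S$, the point $X_1$ has density $\prod_j(n-1)x_j^{n-2}$. Given also $X_1=x$, the points $X_3,\ldots,X_n$ are independent and uniform in the box $\prod_j[0,x_j]$. The event $X_2\notin W$ requires $X_2$ to fall in this box, which has probability $\prod_jx_j$. Given that it does, rescaling the box to $[0,1]^k$ shows that $X_2\notin W$ with probability $1-p$. Averaging over $x$ gives $1-R_n=(1-1/n)^k(1-p)$. The bounds follow from $0\leq1-(1-1/n)^k\leq k/n$.
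\end{proof}

For $0\leq j\leq k$, let $w,s,t$ be independent random variables that are products of $k$, $j$ and $k-j$ independent $U(0,1)$ variables, respectively. An empty product equals $1$. The density of $w$ is
\[
\phi(w)\equiv\frac{\log^{k-1}(1/w)}{(k-1)!},\qquad 0<w<1 .
\]
Set $r\equiv s+t-st$, so that $\max(s,t)\leq r\leq1$, and define
\[
A_j\equiv\E\big[w(1-wr)^m\big],\qquad B_j\equiv\E\big[w(1-ws)^m(1-wt)^m\big].
\]
Both are unchanged when $j$ is replaced by $k-j$. Moreover $A_j\geq B_j$, because
\begin{equation}\label{eq:positive}
(1-wr)-(1-ws)(1-wt)=wst(1-w)\geq0 .
\end{equation}

\begin{lemma}\label{lem:split}
For all $k\geq1$ we have $p_i=\E(1-w)^{i-1}$ for $i\geq1$, and for $n\geq3$,
\[
pL_n=\sum_{j=0}^k\binom kjA_j,\qquad p^2=\sum_{j=0}^k\binom kjB_j .
\]
\end{lemma}

\begin{proof}
For $x,y\in(0,1)^k$, the parts of the hypercube that dominate $x$, $y$, and both of them have volumes
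\[
a=\prod_l(1-x_l),\qquad b=\prod_l(1-y_l),\qquad c=\prod_l\min(1-x_l,1-y_l).
\]
Thus $p_i=\int(1-a)^{i-1}dx=\E(1-w)^{i-1}$, and
\[
pL_n=P(X_1,X_2\in W)=\iint(1-a-b+c)^m\,dx\,dy,\qquad p^2=\iint(1-a)^m(1-b)^m\,dx\,dy .
\]
Split the domain according to the set $J=\{l:x_l>y_l\}$. On each part, substitute
\[
u_l=\max(1-x_l,1-y_l),\qquad u_lv_l=\min(1-x_l,1-y_l).
\]
Up to a null set, $(u,v)$ ranges over $(0,1)^{2k}$. With $w=\prod_lu_l$, $s=\prod_{l\in J}v_l$ and $t=\prod_{l\notin J}v_l$, we get $dx\,dy=w\,du\,dv$, $a=ws$, $b=wt$ and $c=wst$. So this part contributes $A_{|J|}$ to the first integral and $B_{|J|}$ to the second.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:main}, part 1)]
Since $k\geq3$, the indices $j=1$ and $j=k-1$ are distinct. Subtract the two sums in Lemma \ref{lem:split} and discard all other terms, which are nonnegative:
\begin{equation}\label{eq:keep}
L_n-p\geq 2k\,\frac{A_1-B_1}{p}.
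\end{equation}
We estimate the ratio by substituting $w=\lambda/m$. For $m\geq3$ and $0<\lambda<m$, let
\[
\psi_m(\lambda)\equiv\frac{\phi(\lambda/m)}{\phi(1/m)}=\Big(1-\frac{\log\lambda}{\log m}\Big)^{k-1}.
\]
Then $\psi_m(\lambda)\to1$ and $0\leq\psi_m(\lambda)\leq(1+|\log\lambda|)^{k-1}$. Since $(1-\lambda/m)^m\leq e^{-\lambda}$, dominated convergence gives, for any $k\geq1$,
\begin{equation}\label{eq:p}
\frac{mp}{\phi(1/m)}=\int_0^m\psi_m(\lambda)\Big(1-\frac\lambda m\Big)^md\lambda\longrightarrow1 .
\end{equation}
The same substitution gives
\[
\frac{m^2(A_1-B_1)}{\phi(1/m)}
=\E\int_0^m\lambda\,\psi_m(\lambda)\Big[\Big(1-\frac{\lambda r}m\Big)^m-\Big(1-\frac{\lambda s}m\Big)^m\Big(1-\frac{\lambda t}m\Big)^m\Big]d\lambda .
\]
The integrand is nonnegative by \eqref{eq:positive}. Fatou's lemma and \eqref{eq:p} therefore yield
\[
\liminf_{m\to\infty}\frac{m(A_1-B_1)}{p}\geq\E\int_0^\infty\lambda\big(e^{-\lambda r}-e^{-\lambda(s+t)}\big)d\lambda
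=\E\Big[\frac1{r^2}-\frac1{(s+t)^2}\Big].
\]
Here $s\sim U(0,1)$, and for fixed $t\in(0,1)$,
\[
\int_0^1\Big[\frac1{(t+s(1-t))^2}-\frac1{(s+t)^2}\Big]ds=\frac1t-\Big(\frac1t-\frac1{1+t}\Big)=\frac1{1+t}.
\]
As $\E t=2^{1-k}\leq1/4$, Jensen's inequality gives $\E[1/(1+t)]\geq4/5$. Hence $\liminf n(L_n-p)\geq8k/5$ by \eqref{eq:keep}, whereas $n(R_n-p)\leq k$ by Lemma \ref{lem:R}.
\end{proof}

In low dimensions only $A_0$ and $A_1$ are needed, and both can be computed exactly. Write $H_n\equiv\sum_{i\leq n}1/i$ and $H_n^{(2)}\equiv\sum_{i\leq n}1/i^2$.

\begin{lemma}\label{lem:sums}
Let $n\geq3$. For $k\geq1$ we have $A_0=p-p_n$. For $k\geq2$ and $N\geq1$,
\[
Np_N=\sum_{1\leq i_2\leq\cdots\leq i_k\leq N}\frac1{i_2\cdots i_k},\qquad
n(n-1)A_1=\sum_{1\leq b<i_2\leq\cdots\leq i_k\leq n}\frac{p'_b}{i_2\cdots i_k},
\]
where $p'_b$ is the value of $p_b$ in dimension $k-1$. In particular, $p'_b=1/b$ for $k=2$, and $p'_b=H_b/b$ for $k=3$.
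\end{lemma}

\begin{proof}
For $j=0$ we have $r=1$, so $A_0=\E[w(1-w)^m]=p-p_n$. Next, for $z\in[0,1]$ and with $0^0=1$, the geometric sum gives
$\int_0^1(1-uz)^{i-1}du=\frac1i\sum_{l=1}^i(1-z)^{l-1}$. Applying this to each of the $k$ factors of $w$ shows that
\begin{equation}\label{eq:iterate}
N\,\E(1-wz)^{N-1}=\sum_{1\leq i_1\leq\cdots\leq i_k\leq N}\frac{(1-z)^{i_1-1}}{i_2\cdots i_k}.
\end{equation}
The choice $z=1$ gives the formula for $p_N$. For $j=1$, integration over $s$ gives
\[
(n-1)A_1=\E\,\frac{(1-wt)^{n-1}-(1-w)^{n-1}}{1-t}.
\]
Condition on $t$ and apply \eqref{eq:iterate} with $N=n$, at $z=t$ and at $z=1$. The terms with $i_1=1$ cancel. A term with $i_1=b+1\geq2$ has numerator $\E(1-t)^{b-1}=p'_b$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:main}, part 2)]
For $k=1$ we have $p_i=1/i$. So $L_n=2A_0/p=2/n$, and Lemma \ref{lem:R} gives $R_n=2/n$.

For $k=2$, put $h=H_{n-1}$ and $z=H^{(2)}_{n-1}$. Lemma \ref{lem:sums} gives $p=h/(n-1)$ and
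\[
n(n-1)A_0=h-1+\frac1n,\qquad 2n(n-1)A_1=2\sum_{b<c\leq n}\frac1{bc}=h^2-z+\frac{2h}n .
\]
We have $pL_n=2A_0+2A_1$ by Lemma \ref{lem:split}, and $n(n-1)pR_n=h^2+2h-(h^2+h)/n$ by Lemma \ref{lem:R}. Therefore
\[
n(n-1)p\,(R_n-L_n)=\Big[z+1-\frac{(h+1)^2}n\Big]+\Big[1-\frac{h+1}n\Big].
\]
The first bracket is nonnegative by the Cauchy--Schwarz inequality for the $n$ numbers $1,1,\frac12,\ldots,\frac1{n-1}$. The second is positive, since $h<n-1$ for $n\geq3$.
\end{proof}

\subsection{Fixed points}
No restriction on the dimension is needed if the conditioning refers to a fixed point.

\begin{theorem}\label{thm:fixed}
For all $k\geq1$, $n\geq3$ and fixed $x,y\in(0,1)^k$,
\[
P(y\in W\mid x\in W)\leq P(y\in W\mid x\in S).
\]
The same holds with $X_2$ in place of $y$.
\end{theorem}

\begin{proof}
Under either conditioning, $X_3,\ldots,X_n$ remain i.i.d. So it suffices to show that
\[
P(y\prec X_3\mid x\not\prec X_3)\geq P(y\prec X_3\mid X_3\prec x).
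\]
The right-hand side is zero unless $y\prec x$, so assume $y\prec x$. Given the set $I=\{l:X_{3l}<x_l\}$, the event $y\prec X_3$ has probability $\prod_{l\in I}(1-y_l/x_l)$. The left-hand side is a weighted average of these products over nonempty $I$. The right-hand side is the product with $I=[k]$, which is the smallest of them. For the last assertion, integrate over $y$, using that $X_2$ is independent of $(W,S)$.
\end{proof}

\begin{remark}\label{rem:gap}
With denominators cleared, the first assertion of Theorem \ref{thm:fixed} is Eq.~(7) of \cite{JZ}. It has the form $f_1f_2\leq f_3f_4$ for four functions of $(x,y)$, while \eqref{eq:main} reads $\int f_1\int f_2\leq\int f_3\int f_4$. The proof in \cite{JZ} passes from the former to the latter by integration, which is not a valid step. In probabilistic terms, the conditions $X_1\in W$ and $X_1\in S$ give $X_1$ different distributions. The two sides of Theorem \ref{thm:fixed} are thus averaged over $x$ with different weights.
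\end{remark}

\subsection{The conjectured extension}
Conjecture 1 of \cite{JZ} proposes that, for i.i.d.\ uniform variables $U_1,U_2,\ldots$,
\[
P\Big(\bigcap_l\bigcup_{(i,j)\in F_l}\{U_i<U_j\}\,\Big|\,\bigcap_l\bigcup_{(i,j)\in G_l}\{U_i<U_j\}\Big)
\leq
P\Big(\bigcap_l\bigcup_{(i,j)\in F_l}\{U_i<U_j\}\,\Big|\,\bigcap_l\bigcap_{(i,j)\in G_l}\{U_i<U_j\}\Big).
\]
The finitely many sets $F_l,G_l$ have a common size, and all second indices exceed $2k$. The first indices lie in $[k]$ for $F_l$ and in $\{k+1,\ldots,2k\}$ for $G_l$, with no repetition inside a set. These requirements are met by
\[
F_l=\{(j,(l+1)k+j):j\in[k]\},\qquad G_l=\{(k+j,(l+1)k+j):j\in[k]\},\qquad l\in[n-2].
\]
With $X_{2j}=1-U_j$, $X_{1j}=1-U_{k+j}$ and $X_{l+2,j}=1-U_{(l+1)k+j}$, the conjectured inequality becomes \eqref{eq:main}. So Theorem \ref{thm:main} disproves the conjecture as well.

\section{Some related results}\label{sec:related}

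\subsection{Asymptotic independence}
By Theorem \ref{thm:main}, an additive correction to \eqref{eq:main} must be of order at least $1/n$ when $k\geq3$. This order is also sufficient. Let $e_n\equiv P(E_{1,n}\cap E_{2,n})$.

\begin{theorem}\label{thm:corrected}
Let $k\geq1$ and $n\geq3$. Then:
\begin{enumerate}
\item $\displaystyle p\leq L_n\leq p+\frac{2\cdot4^k}n\leq R_n+\frac{2\cdot4^k}n$.
\item $\displaystyle |e_n-p_n^2|\leq\frac{2\cdot4^k}{n-1}\,p_n$.
\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{eq:p}, $p_n\sim\log^{k-1}(n)/(n(k-1)!)$. For fixed $k\geq2$, part 2 therefore gives $e_n\sim p_n^2$ and
\[
\operatorname{Corr}(\mathbf 1_{E_{1,n}},\mathbf 1_{E_{2,n}})=\frac{e_n-p_n^2}{p_n(1-p_n)}=O(1/n).
\]
This implies \cite[Theorem 3, part 2]{JZ}, the statement derived there from \eqref{eq:main}. As noted in \cite{JZ}, that statement also follows from \cite{BCHL}.
\end{remark}

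\subsection{An explicit counter-example}
Fatou's lemma gives no particular sample size at which \eqref{eq:main} fails. The exact sums of Lemma \ref{lem:sums} supply one, through a second disproof that involves no passage to the limit.

\begin{theorem}\label{thm:explicit}
If $k=3$ and $n\geq10^6$, then $L_n>R_n$.
\end{theorem}

\begin{remark}
The threshold $10^6$ is not optimized, and we do not determine all pairs $(k,n)$ for which \eqref{eq:main} holds. Some threshold is needed: for $k=n=3$ one has $L_3=170/189<26/27=R_3$.
\end{remark}

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{thm:corrected}}
\begin{enumerate}
\item Lemma \ref{lem:R} gives $p\leq R_n$, and Lemma \ref{lem:split} gives $p(L_n-p)=\sum_j\binom kj(A_j-B_j)\geq0$. It remains to bound this sum from above. Use \eqref{eq:positive} together with $\alpha^m-\beta^m\leq m(\alpha-\beta)\alpha^{m-1}$ for $\alpha\geq\beta\geq0$, and then substitute $z=wr$. Since $r\leq1$ and $\phi$ is nonincreasing,
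\[
A_j-B_j\leq\E\Big[st\int_0^1mw^2(1-wr)^{m-1}\phi(w)\,dw\Big]
\leq\E\Big[\frac{st}{r^3}\Big]\int_0^1mz^2(1-z)^{m-1}\phi(z)\,dz .
\]
We have $r\geq\sqrt{st}$, and $st$ is a product of $k$ independent uniform variables. So the first factor is at most $\E(st)^{-1/2}=2^k$.

For the second factor, take $n$ independent uniform variables. Let $\xi$ be the third smallest of them, and let $\eta$ be the smallest of the first $n-1$. Their densities are $\frac12n(n-1)mz^2(1-z)^{m-1}$ and $(n-1)(1-z)^m$, and $\xi\geq\eta$. Hence the integral equals
\[
\frac{2\,\E\phi(\xi)}{n(n-1)}\leq\frac{2\,\E\phi(\eta)}{n(n-1)}=\frac{2p}n .
\]
Summing over $j$ gives $p(L_n-p)\leq2^k\cdot2^k\cdot2p/n$.

\item The event $E_{1,n}\cap E_{2,n}$ says that $X_1$ and $X_2$ lie in $W$ and are incomparable. Comparable pairs form the parts $J=\emptyset$ and $J=[k]$ in the proof of Lemma \ref{lem:split}. Thus
\begin{equation}\label{eq:en}
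e_n=pL_n-2A_0=pL_n-2(p-p_n),
\end{equation}
which rearranges to
\[
e_n-p_n^2=p(L_n-p)-(p-p_n)(2-p-p_n).
\]
We have $np_n\geq(n-1)p$, by Lemma \ref{lem:sums} if $k\geq2$ and with equality if $k=1$. So $0\leq p-p_n\leq p/n$. By this and part 1, both products on the right lie in $[0,\,2\cdot4^kp/n]$. The claim follows because $p/n\leq p_n/(n-1)$. \qed
\end{enumerate}

\subsubsection{Proof of Theorem \ref{thm:explicit}}
Put $H=H_n$ and $Z=H_n^{(2)}$. With all indices ranging over $[n]$, Lemma \ref{lem:sums} gives
\[
\mu\equiv np_n=\sum_{a\leq b}\frac1{ab}=\frac{H^2+Z}2,\qquad
C\equiv n(n-1)A_1=\sum_{a\leq b<c\leq d}\frac1{abcd}.
\]
It also gives $\nu\equiv(n-1)p=\mu-H/n$, and so $n(n-1)A_0=n\nu-(n-1)\mu=\mu-H$. By Lemmas \ref{lem:split} and \ref{lem:R}, with $q=1-1/n$,
\[
n(n-1)pL_n=6C+2(\mu-H),\qquad n(n-1)pR_n=n(1-q^3)\nu+q^2\nu^2\leq3\mu+\mu^2 .
\]
Therefore
\begin{equation}\label{eq:difference}
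n(n-1)p\,(L_n-R_n)\geq6C-\mu^2-\mu-2H .
\end{equation}

To bound $C$ from below, add and subtract the terms with $b=c$. Newton's identities, with $P_j=\sum_{i\leq n}i^{-j}\geq1$, give
\[
24\sum_{a\leq b\leq c\leq d}\frac1{abcd}=P_1^4+6P_1^2P_2+3P_2^2+8P_1P_3+6P_4\geq H^4+6H^2Z+3Z^2+8H .
\]
The terms with $b=c$ sum to at most $H\sum_{b=1}^\infty H_b/b^2$, which equals $2\zeta(3)H$ by Euler's classical evaluation of this series. Hence
\[
6C\geq\frac{H^4+6H^2Z+3Z^2}{4}+2H-12\zeta(3)H .
\]
Insert this bound and $\mu=(H^2+Z)/2$ into \eqref{eq:difference}, and use $Z\geq1$:
\[
n(n-1)p\,(L_n-R_n)\geq\Big(Z-\frac12\Big)H^2+\frac{Z^2-Z}2-12\zeta(3)H\geq H\Big[\Big(Z-\frac12\Big)H-12\zeta(3)\Big].
\]
For $n\geq10^6$ we have $H>\log n>13.8$ and $Z>\pi^2/6-1/n>1.6$. So $(Z-\frac12)H>15$, while $12\zeta(3)<14.5$. \qed

\end{document}
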